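# On the Growth of the Set of Possible Minimizers of a Sum of Known and Unknown Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Add a known convex function to an unknown $\sigma$-strongly convex function whose minimizer lies in a given compact set. The minimizer of the sum then ranges over a region of $\mathbb R^n$. Since usually only a lower bound on $\sigma$ is available, we ask how much this region grows when $\sigma$ is underestimated by a factor $\lambda$. We show that its volume grows by a factor of at most $\lambda^n$ and its radius by a factor of at most $2\lambda-1$, and that both factors are sharp. The number of $\delta$-balls needed to cover the region behaves differently. When $\sigma$ is halved, its worst-case growth factor is bounded in the plane and unbounded for $n\ge3$. This factor is $\delta^{-o(1)}$ if and only if the tube doubling conjecture, a form of the Kakeya conjecture, holds in $\mathbb R^{n-1}$. In particular, it is $\delta^{-o(1)}$ for $n=3$ and $n=4$.

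## I. Introduction

In distributed optimization and in learning from partly inaccessible data, one term of the objective may be known only through a few of its properties. One then looks for the region of all minimizers consistent with that information.

Kuwaranancharoen and Sundaram [1] introduced this region for the sum of a known convex function and an unknown strongly convex one. They gave a necessary condition for membership, and observed in an example that the region shrinks as the strong convexity parameter increases. They treated two unknown summands in [2], [3]. Zamani, Glineur and Hendrickx [4] obtained exact membership conditions, and sharpened a distance bound from [5] for smooth summands. For quadratic functions, an ellipsoidal version of the region goes back to Chamberlain and Leamer [6].

These works describe the region for fixed parameters. Here we compare the regions for two values of the strong convexity parameter, uniformly over all known functions and uncertainty sets. The only earlier comparison of this kind that we know concerns affine known functions. The region is then a translate of a parallel set, whose volume growth was bounded by Kneser [7] (see also [8]).

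In general, the region is a union of star-shaped pieces, and halving the parameter at most doubles each piece. This does not control the union, because Besicovitch's construction produces thin sets that overlap heavily although their doubles do not. We show that convexity of the known function excludes this behavior for the volume (Theorem 1). For covering numbers, convexity removes exactly one dimension from the Kakeya-type problem (Theorem 3). The construction behind the latter result also gives the sharp factor for the radius (Theorem 2).

### An Example Scenario

Suppose an analyst knows the loss function of one data set. For a second, private data set, the analyst has only a set of plausible minimizers and a conservative curvature bound. The *radius* of the region of possible joint minimizers is the smallest error that a single estimate can guarantee. Its *volume* measures how much of the parameter space remains to be searched. Its *covering number* is the length of the shortest list of models that is certain to contain one within $\delta$ of the joint minimizer. We determine what the conservative bound can cost in each of these senses.

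## II. Notation and Preliminaries

### A. Sets

Throughout, $n\ge2$. For a bounded set $\mathcal E$, we write $|\mathcal E|$ for its Lebesgue measure, $\operatorname{rad}\mathcal E$ for its circumradius, and $\mathcal E^\rho$ for its closed $\rho$-neighborhood. The least number of closed balls $\bar{\mathcal B}(p,\rho)$ that cover it is $N_\rho(\mathcal E)$. The length of a segment $I$ is $\operatorname{len}I$.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the dimension and on any subscripts. Taking maximal separated subsets gives
$$|\mathcal E^\rho|\asymp\rho^nN_\rho(\mathcal E),\qquad |\mathcal E^{K\rho}|\lesssim K^n|\mathcal E^\rho|\quad(K\ge1),\tag{1}$$
$$|\mathcal U\cap\bar{\mathcal B}(p,\rho)|\ge\gamma\rho^n\ \text{ for all }p\in\mathcal E\quad\Longrightarrow\quad|\mathcal E^\rho|\lesssim|\mathcal U|/\gamma.\tag{2}$$

### B. Convex Functions

All convex functions are finite on $\mathbb R^n$. Such a function $f$ is differentiable almost everywhere. Its subdifferential $\partial f$ has nonempty convex values, is locally bounded, and has a closed graph. We call $f$ $\mu$-strongly convex if $\langle g-g',x-x'\rangle\ge\mu\|x-x'\|^2$ for all $g\in\partial f(x)$ and $g'\in\partial f(x')$. Every convex function satisfies this with $\mu=0$.

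### C. Unions of Segments

Let $2I$ be the segment obtained by dilating $I$ by a factor of two about its midpoint. The *tube doubling conjecture* in $\mathbb R^d$ [9, Conjecture 1.11] can be stated as follows.

> $\mathrm{TD}_d$: For every $\epsilon>0$, all $\rho\in(0,1]$ and all finite families of unit segments $I_j\subset\mathbb R^d$,
> $$\Big|\bigcup_j(2I_j)^\rho\Big|\lesssim_\epsilon\rho^{-\epsilon}\Big|\bigcup_jI_j^\rho\Big|.$$

By (1), it does not matter whether the width is doubled too. The conjecture is classical for $d=2$, and Wang and Zahl proved it for $d=3$ [9, Theorem 1.12].

Let $V_d(\rho)$ be the infimum of $|\mathcal K^\rho|$ over all sets $\mathcal K\subset\mathbb R^d$ that contain a unit segment in every direction. Córdoba [10] showed that $V_2(\rho)\gtrsim1/\log(2/\rho)$.

## III. Problem Statement

Let $f$ be the known convex function (called $f^k$ in [1]), and let $\mathcal A$ be nonempty and compact. For $\sigma>0$, let $\mathcal S(\mathcal A,\sigma)$ be the class of $\sigma$-strongly convex functions with minimizer in $\mathcal A$. The set of possible minimizers is
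$$\mathcal M(\sigma)=\mathcal M(f,\mathcal A,\sigma)\triangleq\{x:\ \mathbf 0\in\partial f(x)+\partial f^u(x)\text{ for some }f^u\in\mathcal S(\mathcal A,\sigma)\}.$$

We wish to compare $\mathcal M(\sigma/\lambda)$ with $\mathcal M(\sigma)$ for $\lambda\ge1$. For covering numbers we take $\lambda=2$ and study
$$Q_n(\delta)\triangleq\sup\left\{\frac{N_\delta(\mathcal M(f,\mathcal A,\sigma/2))}{N_\delta(\mathcal M(f,\mathcal A,\sigma))}:\ \operatorname{rad}\mathcal M(f,\mathcal A,\sigma)\le1\right\},$$
where $f$, $\mathcal A$ and $\sigma$ all vary. Multiplying $f$ and $\sigma$ by the same constant leaves the region unchanged. Replacing $(f,\mathcal A)$ by $(c^2f(\cdot/c),c\mathcal A)$ dilates it by $c$.

Call $(a,x)$ a *$\sigma$-pair* if $a\in\mathcal A$ and
$$\langle g,a-x\rangle\ge\sigma\|a-x\|^2\quad\text{for some }g\in\partial f(x).\tag{3}$$
Part (a) below is the condition of [1], together with its converse from [4, Lemma 2.2].

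**Lemma 1.**

(a) A point $x$ lies in $\mathcal M(\sigma)$ if and only if $(a,x)$ is a $\sigma$-pair for some $a$.

(b) If $(a,x)$ is a $\sigma$-pair and $0<\theta\le1$, then $(a,a+\theta(x-a))$ is a $(\sigma/\theta)$-pair.

*Proof.* For (a), necessity is the strong convexity inequality for $f^u$ at $x$ and at its minimizer $a$. Conversely, given (3), the vector $v=-g-\sigma(x-a)$ satisfies $\langle v,x-a\rangle\ge0$. Hence
$$f^u(z)=\tfrac\sigma2\|z-a\|^2+\max\{0,\langle v,z-a\rangle\}$$
is minimized at $a$ and has $-g\in\partial f^u(x)$.

For (b), let $\theta<1$, $z=a+\theta(x-a)$ and $g'\in\partial f(z)$. Monotonicity of $\partial f$ gives $\langle g',a-x\rangle\ge\langle g,a-x\rangle$. Thus $\langle g',a-z\rangle\ge\theta\sigma\|a-x\|^2=(\sigma/\theta)\|a-z\|^2$. ∎

By monotonicity, (3) also implies $\|x-a\|\le\|g_a\|/\sigma$ for $g_a\in\partial f(a)$. Therefore $\mathcal M(\sigma)$ is compact. It contains $\mathcal A$ and decreases with $\sigma$.

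## IV. Analysis of the Volume

For fixed $\sigma$, define
$$\phi_{x,g}(z)\triangleq\sigma\|z-x\|^2-\langle g,z-x\rangle.$$
A segment $[a,x]$ with $a\in\mathcal A$ and $x\ne a$ is *$\sigma$-critical* if, for some $g\in\partial f(x)$, the function $\phi_{x,g}$ is nonnegative on $\mathcal A$ and vanishes at $a$. Geometrically, the ball with diameter $[x,x+g/\sigma]$ touches $\mathcal A$ at $a$ and has no point of $\mathcal A$ in its interior.

**Lemma 2.** Distinct $\sigma$-critical segments have disjoint relative interiors.

*Proof.* Let $[a,x]$ and $[a',x']$ be critical, with subgradients $g$ and $g'$. Suppose they share a relative interior point, and place the origin there. Write
$$x=\alpha u,\qquad a=-\beta u,\qquad x'=\alpha'u',\qquad a'=-\beta'u',$$
with unit vectors $u,u'$ and positive coefficients.

The function $h=\phi_{x,g}-\phi_{x',g'}$ is affine, and $h(a)\le0\le h(a')$. It follows that
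$$h(x)\ge(1+\alpha/\beta)h(\mathbf 0),\qquad h(x')\le(1+\alpha'/\beta')h(\mathbf 0).$$
Since $\phi_{x,g}(su)=\sigma(s-\alpha)(s+\beta)$, and likewise for the other segment, we have $h(\mathbf 0)=\sigma(\alpha'\beta'-\alpha\beta)$. Therefore
$$h(x')-h(x)\le\sigma\Big[\alpha^2+\alpha'^2-\alpha\alpha'\Big(\frac\beta{\beta'}+\frac{\beta'}\beta\Big)\Big]\le\sigma(\alpha-\alpha')^2\le\sigma\|x-x'\|^2.$$
On the other hand, the definition of $h$ gives
$$h(x')-h(x)=2\sigma\|x-x'\|^2+\langle g-g',x-x'\rangle\ge2\sigma\|x-x'\|^2.$$
Hence $x=x'$ and $u=u'$. The relative interior of a critical segment misses $\mathcal A$, because $\phi_{x,g}<0$ there. Thus $a=a'$. ∎

**Theorem 1.** Suppose $f$ is $\mu$-strongly convex with $\mu\ge0$. Then
$$\sigma\longmapsto(\sigma+\mu)^n\,|\mathcal M(\sigma)\setminus\mathcal A|$$
is nondecreasing. In particular, for every convex $f$ and every $\lambda\ge1$,
$$|\mathcal M(\sigma/\lambda)|\le\lambda^n|\mathcal M(\sigma)|.$$

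*Proof.* Let $\mathcal D$ be the set where $f$ is differentiable. On $\mathcal D\setminus\mathcal A$, put
$$S(x)=\max_{a\in\mathcal A}\frac{\langle\nabla f(x),a-x\rangle}{\|a-x\|^2}.$$
By Lemma 1, $v(\sigma)\triangleq|\mathcal M(\sigma)\setminus\mathcal A|=|\{S\ge\sigma\}|$. We will show that, for $0<\sigma_1<\sigma_2$,
$$|\{\sigma_1<S<\sigma_2\}|\le\int_{\sigma_1}^{\sigma_2}\frac{n\,v(\sigma)}{\sigma+\mu}\,d\sigma.\tag{4}$$

*Step 1: finite $\mathcal A$.* Partition $\mathcal D\setminus\mathcal A$ into Borel sets $\mathcal W_a$ on which $a$ attains the maximum in $S$. For a unit vector $u$, let $r(\sigma)=r_{a,u}(\sigma)$ minimize $f(a+ru)+\sigma r^2/2$ over $r\ge0$. This minimizer is continuous in $(u,\sigma)$. For fixed $u$, it is either always zero or always positive.

In the positive case, $-\sigma r(\sigma)$ is a subgradient of $r\mapsto f(a+ru)$ at $r(\sigma)$. Strong convexity then gives
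$$\big[(\sigma'+\mu)r(\sigma')-(\sigma+\mu)r(\sigma)\big]\big[r(\sigma)-r(\sigma')\big]\ge0.$$
So $r$ is nonincreasing and $(\sigma+\mu)r$ is nondecreasing. Consequently $r$ is locally Lipschitz, with $|dr/d\sigma|\le r/(\sigma+\mu)$ almost everywhere.

If $a+ru\in\mathcal W_a$, then $S(a+ru)=\sigma$ exactly when $r=r_{a,u}(\sigma)$, and in that case $[a,a+ru]$ is $\sigma$-critical. Let $\mathcal C(\sigma)\subseteq\mathcal M(\sigma)$ be the union of the relative interiors of these segments. By Lemma 2 and polar coordinates,
$$n|\mathcal C(\sigma)|=\sum_a\int_{\|u\|=1}\mathbf 1_{\mathcal W_a}\big(a+r_{a,u}(\sigma)u\big)\,r_{a,u}(\sigma)^n\,du.$$
Now compute $|\mathcal W_a\cap\{\sigma_1<S<\sigma_2\}|$ in polar coordinates about $a$, substitute $r=r_{a,u}(\sigma)$, and sum over $a$. The bound on $|dr/d\sigma|$ yields
$$|\{\sigma_1<S<\sigma_2\}|\le\int_{\sigma_1}^{\sigma_2}\frac{n|\mathcal C(\sigma)|}{\sigma+\mu}\,d\sigma.\tag{5}$$

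*Step 2: compact $\mathcal A$.* Take increasing finite sets $\mathcal A_j\subseteq\mathcal A$ with dense union, and let $S_j$ and $\mathcal C_j(\sigma)$ be the corresponding objects. We claim that $|\mathcal C_j(\sigma)\cap\mathcal A|\to0$.

Suppose $z\in\mathcal A$ lies in infinitely many $\mathcal C_j(\sigma)$, say inside the segments $[a_j,x_j]$. Along a subsequence, $x_j\to x$ and $\nabla f(x_j)\to g\in\partial f(x)$. Then $\phi_{x,g}\ge0$ on $\mathcal A$ and $\phi_{x,g}(z)\le0$, so $\phi_{x,g}(z)=0$.

If $g=\mathbf 0$, then $z=x$ minimizes $f$. This is impossible, since
$$f(z)\ge f(x_j)+\langle\nabla f(x_j),z-x_j\rangle>f(x_j).$$
Thus $z$ is on the boundary of the nonempty open ball $\{\phi_{x,g}<0\}$, which misses $\mathcal A$. By the Lebesgue density theorem, such points $z$ form a null set. The claim follows.

Hence $\limsup_j|\mathcal C_j(\sigma)|\le v(\sigma)$. Also, $S_j\to S$ pointwise on $\mathcal D\setminus\mathcal A$, and $|\mathcal C_j(\sigma)|\le|\mathcal M(\sigma_1)|$ for $\sigma\ge\sigma_1$. Applying Fatou's lemma to the left side of (5), and its reverse form to the right side, proves (4).

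*Step 3.* By (4), every positive level set of $S$ is null, so the left side of (4) equals $v(\sigma_1)-v(\sigma_2)$. Thus $v$ is locally Lipschitz and $(\sigma+\mu)v'+nv\ge0$ almost everywhere. This is the first assertion. Taking $\mu=0$ and adding $|\mathcal A|$ gives the second. ∎

**Remark 1.** The theorem is sharp for every $\mu$. If $\mathcal A=\{\mathbf 0\}$ and $f(x)=\frac\mu2\|x\|^2-\langle e_1,x\rangle$, then $\mathcal M(\sigma)$ is a ball of diameter $1/(\sigma+\mu)$. For affine $f$ and general $\mathcal A$, the region is a translate of $\mathcal A^r$ with $r=\|\nabla f\|/(2\sigma)$. We then recover the classical fact that $|\mathcal A^r\setminus\mathcal A|/r^n$ is nonincreasing [7], [8].

## V. Analysis of the Radius

We first show that the region can be made to follow a prescribed family of segments.

**Lemma 3.** Let $[a_i,x_i]$, $1\le i\le N$, be segments in $\mathbb R^n$ with $w_i=x_i-a_i\ne\mathbf 0$. Suppose each $[a_i,x_i]$ lies in a hyperplane that has
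$$\mathcal Z_i=\{a_k:k\ne i\}\cup\{x_k:k<i\}$$
strictly on one side. Put $\mathcal A=\{a_1,\dots,a_N\}$ and $\mathcal T_\theta=\bigcup_i[a_i,a_i+\theta w_i]$. Then for every $\eta\in(0,1)$ there is a convex $f$ with
$$\mathcal T_\theta\subseteq\mathcal M(f,\mathcal A,1/\theta)\subseteq\mathcal T_\theta^{2\eta}\qquad\text{for all }0<\theta\le1.$$

*Proof.* Let $h_i$ be the signed distance to the $i$-th hyperplane, positive on $\mathcal Z_i$. Let $d_i$ be the distance to the line through $a_i$ and $x_i$. Fix $\kappa>0$ such that $\kappa d_i\le h_i$ on $\mathcal Z_i$ for all $i$.

Set $\omega(t)=t$ for $t\le0$ and $\omega(t)=\log(1+t)$ for $t\ge0$. This function is concave, increasing and $C^1$, and $t\omega'(t)\le1$. For constants $F_i,M_i>0$, define the convex functions
$$\varphi_i(z)=F_i-\langle w_i,z-a_i\rangle-\eta^2\omega(M_ih_i(z)),\qquad\chi_i=M_i(\kappa d_i-h_i),$$
$$f=\max\{0,\varphi_1,\chi_1,\dots,\varphi_N,\chi_N\}.$$
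Note that $\chi_i\le0$ on $\mathcal Z_i$. On $[a_i,x_i]$ we have $\chi_i=0$ and $\varphi_i\ge F_i-\|w_i\|^2$.

Choose the constants in the order $F_1,M_1,F_2,M_2,\dots$. Take $F_i$ so large that, on $[a_i,x_i]$, the function $\varphi_i$ exceeds $0$ and all $\varphi_k,\chi_k$ with $k<i$. Then take $M_i$ so large that $\varphi_i\le0$ on $\mathcal Z_i$ and $M_i\ge C_i/(\kappa\eta)$. The constant $C_i$ is specified below and depends only on $F_i$, $w_i$ and $\eta$.

For $k>i$ we have $x_i\in\mathcal Z_k$. Hence $f(x_i)=\varphi_i(x_i)$ and $\nabla\varphi_i(x_i)\in\partial f(x_i)$. Since $\langle\nabla\varphi_i(x_i),a_i-x_i\rangle=\|w_i\|^2$, the pair $(a_i,x_i)$ is a $1$-pair. Lemma 1 gives the first inclusion.

Conversely, let $(a_i,z)$ be a $(1/\theta)$-pair with $y=z-a_i\ne\mathbf 0$. Write $f=\max\{\varphi_i,\psi\}$, where $\psi$ is the maximum of all the other terms. Then $\psi\ge0=\psi(a_i)$, so $\langle g,a_i-z\rangle\le0$ for every $g\in\partial\psi(z)$.

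A subgradient of $f$ is a convex combination of subgradients of the active functions. Therefore $\varphi_i(z)\ge\psi(z)$, and $\nabla\varphi_i(z)$ itself satisfies (3). With $t=M_ih_i(z)$, this reads
$$\|y\|^2/\theta\le\langle w_i,y\rangle+\eta^2t\omega'(t).\tag{6}$$
In particular, $\|y\|^2\le\theta\langle w_i,y\rangle+\eta^2$. So $\|y\|\le\|w_i\|+1$, and the component of $y$ along $w_i$ lies in $[-\eta,\theta\|w_i\|+\eta]$.

Next, (6) bounds $t$ from below, and $\varphi_i(z)\ge0$ bounds it from above. Both bounds depend only on $F_i$, $w_i$ and $\eta$. Thus $t+\varphi_i(z)\le C_i$ for a constant of the stated kind. Finally, $\chi_i(z)\le\varphi_i(z)$ gives $M_i\kappa d_i(z)\le C_i$, so $d_i(z)\le\eta$. This proves the second inclusion. ∎

**Theorem 2.** For every convex $f$, compact $\mathcal A$ and $\lambda\ge1$,
$$\operatorname{rad}\mathcal M(\sigma/\lambda)\le(2\lambda-1)\operatorname{rad}\mathcal M(\sigma).$$
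The factor is optimal for every $n\ge2$ and every $\lambda$.

*Proof.* By Lemma 1, every $x\in\mathcal M(\sigma/\lambda)$ equals $\lambda z-(\lambda-1)a$ with $z,a\in\mathcal M(\sigma)$. The triangle inequality gives the bound.

For optimality, apply Lemma 3 to
$$a_1=-a_2=-e_1+\eta e_2,\qquad x_1=-x_2=(2\lambda-1)e_1+\eta e_2,$$
using hyperplanes orthogonal to $e_2$. Then $\operatorname{rad}\mathcal M(1)\ge2\lambda-1$, while $\operatorname{rad}\mathcal M(\lambda)\le1+3\eta$. Let $\eta\to0$. ∎

## VI. Analysis of the Covering Number

We need four lemmas. The first collects standard reductions for unions of segments. The next two reduce the upper bound to dimension $n-1$, and the last gives a reduction in the opposite direction.

### A. Extending Segments

For $L\ge1$ and $0<\rho\le1$, let $D_d(L,\rho)$ be the least constant such that
$$\Big|\bigcup_jJ_j^r\Big|\le D_d(L,\rho)\Big|\bigcup_jI_j^r\Big|$$
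for all $r\in[\rho,1]$ and all finite families of segments $I_j\subseteq J_j\subset\mathbb R^d$ with $\operatorname{len}J_j\le\min\{2,L\operatorname{len}I_j\}$. Degenerate segments are allowed.

Write points of $\mathbb R^d$ as $(s,\xi)\in\mathbb R\times\mathbb R^{d-1}$. Given finitely many lines $\xi=p_j+sv_j$ and an interval $T$, let $\mathcal L(T)$ be the part of their union with $s\in T$.

We will use the following *grouping* twice. Suppose $1\le\operatorname{len}J_j\le2$ and $\operatorname{len}I_j\ge1/L$, and put $c=1/(2L\sqrt d)$. For each $j$, choose a coordinate $s$ in which the unit direction of $J_j$ has magnitude at least $d^{-1/2}$. Choose an integer $k$ such that $I_j$ crosses the slab $kc\le s\le(k+1)c$, and a unit lattice cube containing the midpoint of $J_j$. Group the segments according to these three choices.

Any point is within distance $1$ of only $O(L)$ groups. After a translation, each group lies on lines with $\|p_j\|,\|v_j\|\lesssim1$ and satisfies
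$$\mathcal L([0,c])\subseteq\bigcup I_j,\qquad\bigcup J_j\subseteq\mathcal L([-2,2]).\tag{7}$$

Part (b) below uses two familiar devices from the Kakeya literature: a projective transformation, as in [11], and random rotations.

**Lemma 4.** Let $d\ge2$.

(a) If $\mathrm{TD}_d$ holds, then $D_d(L,\rho)\lesssim_{L,\epsilon}\rho^{-\epsilon}$ for every $\epsilon>0$.

(b) Unconditionally, $D_d(L,\rho)\lesssim L^{3d+1}\log^2(2/\rho)/V_d(\rho)$.

*Proof.* Segments with $\operatorname{len}J_j\le r$ are handled by (1). Split the others into $O(\log(2/\rho))$ classes by length and rescale each class. We may then assume $1\le\operatorname{len}J_j\le2$, still with $r\in[\rho,1]$.

For (a), shorten each $I_j$ to length $1/L$. After $\lceil\log_2(4L)\rceil$ doublings it contains $J_j$. Apply a rescaled $\mathrm{TD}_d$ at each doubling, or (1) if the width exceeds the length.

For (b), consider one group as in (7), and fix $s_0\in[-3,3]$. Put $\xi_j=p_j+s_0v_j$ and $\gamma=r^{d-1}N_r(\{\xi_j\})\lesssim1$. The slice of $\mathcal L([-2,2])^r$ at $s_0$ has measure $O(\gamma)$.

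One of the two outer thirds $T$ of $[0,c]$ has distance at least $c/6$ from $s_0$. The map $\Psi(s,\xi)=(1,\xi)/(s-s_0)$ is $O(L^2)$-Lipschitz on $\mathcal L(T)$. It sends the $j$-th segment to a segment of length $\gtrsim1/L$ parallel to $(1,\xi_j)$. Dilating the image by $O(L)$ gives a set $\mathcal G$ that contains a unit segment in each of these directions and satisfies
$$|\mathcal G^r|\lesssim L^{3d}|\mathcal L([0,c])^r|.$$

The $r$-neighborhood of these directions occupies a fraction $\gtrsim\gamma$ of the sphere. By a union bound, $O(\gamma^{-1}\log(2/r))$ independent random rotations of it cover an $r$-net of the sphere with positive probability. The corresponding rotations of $\mathcal G^{2r}$ together contain a unit segment in every direction. Hence
$$V_d(\rho)\le V_d(r)\lesssim\gamma^{-1}\log(2/r)\,L^{3d}|\mathcal L([0,c])^r|.$$
Solve for $\gamma$, integrate over $s_0$, and sum over groups and classes. ∎

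### B. Removing One Dimension

Call a sequence of segments $J_1,\dots,J_N$ *$\rho$-stacked* if, for each $j$, some closed half-space contains $J_1\cup\dots\cup J_j$ and has its boundary within distance $\rho$ of every point of $J_j$.

**Lemma 5.** Let $J_1,\dots,J_N\subset\mathbb R^n$ be $\rho$-stacked, with lengths at most $1$ and $\rho\le1$. Let $I_j\subseteq J_j$ be subsegments. Suppose that $\operatorname{len}I_j$ and the distances from $I_j$ to both ends of $J_j$ are at least $\operatorname{len}(J_j)/L$. Then
$$\Big|\bigcup J_j^\rho\Big|\lesssim L\log(2N)\,D_{n-1}(L,\rho)\,\Big|\bigcup I_j^\rho\Big|.$$

*Proof.* Subsequences remain stacked. After splitting into $2n$ classes and relabeling the axes, we may assume that every outer unit normal has last coordinate at least $n^{-1/2}$.

Write points as $(y,t)\in\mathbb R^{n-1}\times\mathbb R$, and write the $j$-th half-space as $\{t\le h_j(y)\}$. Define
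$$G_k(y,t)=\min_{i\ge k}h_i(y)-t.$$
These functions are concave, $\sqrt n$-Lipschitz, and nondecreasing in $k$. On $J_j$ we have $0\le G_j\le\sqrt n\rho$.

Let $k(j)\ge j$ be the largest $k\le N$ such that $\max_{J_j}G_k\le4L\sqrt n\rho$. A nonnegative concave function on $J_j$ is at least $1/L$ times its maximum throughout $I_j$. Therefore, on $I_j^\rho$,
$$G_j\le2\sqrt n\rho,\qquad G_{k(j)+1}>3\sqrt n\rho\quad\text{if }k(j)<N.\tag{8}$$
Let $b(j)$ be the integer in $[j,k(j)]$ divisible by the highest power of $2$. Group the segments by this integer.

*Each group is essentially $(n-1)$-dimensional.* If $b(j)=b$, then $|G_b|\lesssim L\rho$ on $J_j^\rho$. Let $\pi(y,t)=y$. Taking unions over this group, Fubini's theorem gives
$$\Big|\bigcup J_j^\rho\Big|\lesssim L\rho\Big|\bigcup(\pi J_j)^\rho\Big|\le L\rho\,D_{n-1}(L,\rho)\Big|\bigcup(\pi I_j)^\rho\Big|\lesssim L\,D_{n-1}(L,\rho)\Big|\bigcup I_j^\rho\Big|.$$
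For the last step, every vertical line over $(\pi I_j)^\rho$ meets $I_j^{2\rho}$ in length at least $2\rho$, and (1) applies.

*The groups have small overlap.* Fix $z\in\bigcup_jI_j^\rho$, and let $k^*$ be the largest index with $G_{k^*}(z)\le2\sqrt n\rho$. Whenever $z\in I_j^\rho$, (8) gives $k^*\in[j,k(j)]$.

Suppose $b(j)$ is an odd multiple of $2^q$. Then neither of $b(j)\pm2^q$ lies in $[j,k(j)]$, so $|b(j)-k^*|<2^q$. For each $q$, at most one odd multiple of $2^q$ has this property. Thus $z$ belongs to the sets $I_j^\rho$ of at most $1+\log_2N$ groups. Summing over the groups completes the proof. ∎

The next lemma connects stacked families to our problem. It shows that if the segment of a pair goes deep into a sublevel set of $f$, then the smaller region is correspondingly thick.

For a $1$-pair $(a,x)$ with $\ell=\|x-a\|>0$, put $z_\theta=a+\theta(x-a)$. Lemma 1(b) implies
$$f(z_\theta)-f(z_{\theta'})\ge(\theta'-\theta)\ell^2\qquad(0\le\theta<\theta'\le1).\tag{9}$$
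For $\theta\in[\frac1{16},\frac18]$, let $\mathcal K_\theta=\{f\le f(z_\theta)\}$, and let $r(\theta)$ be the distance from $z_{1/2}$ to the complement of $\mathcal K_\theta$. Then $r$ is nonincreasing. Also $r\le\ell/2$, because $a\notin\mathcal K_\theta$.

**Lemma 6.** For $\theta\in[\frac1{16},\frac18]$, the set $\mathcal M(2)$ contains a half-ball with center $z_\theta$ and radius $r(\theta)/24$.

*Proof.* Write $r=r(\theta)$. Each point of $\bar{\mathcal B}(z_{3/4},r/2)$ is the midpoint of $x$ and a point of $\mathcal K_\theta$. By (9), $f\le f(z_\theta)-(1-\theta)\ell^2/2$ on this ball.

Fix $g_\theta\in\partial f(z_\theta)$. Let $p=z_\theta+v$, where $\langle g_\theta,v\rangle\ge0$ and $\|v\|\le2\theta r/3$. Then $f(p)\ge f(z_\theta)$, and $q=a+\frac3{4\theta}(p-a)$ lies in the ball above. For any $g\in\partial f(p)$,
$$\Big(\frac3{4\theta}-1\Big)\langle g,a-p\rangle=\langle g,p-q\rangle\ge f(p)-f(q)\ge\frac{(1-\theta)\ell^2}2.$$
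Hence $\langle g,a-p\rangle\ge\frac23\theta\ell^2$.

Since $\|p-a\|\le\frac43\theta\ell$ and $\theta\le\frac18$, we also have $2\|p-a\|^2\le\frac49\theta\ell^2$. So $(a,p)$ is a $2$-pair. Finally, $2\theta/3\ge1/24$. ∎

### C. Lifting Lines to Regions

**Lemma 7.** Let $n\ge3$, and consider finitely many lines $\xi=p_j+sv_j$ in $\mathbb R^{n-1}$. Let $T'$ be either half of a compact interval $T$, and suppose $\operatorname{rad}\mathcal L(T)\le R$. Then
$$N_\rho(\mathcal L(T))\lesssim Q_n\big(\rho/(2R)\big)\,N_\rho(\mathcal L(T')).$$

*Proof.* By a similarity, assume $R=1/2$, $T=[0,\beta]$ and $T'=[0,\beta/2]$. The segments join points $(0,p_j)$ to points $(\beta,q_j)$. An arbitrarily small perturbation makes the $p_j$ distinct.

Fix $B>2\max_{j,k}|\langle p_j,q_k-q_j\rangle|$. For $\tau>0$, lift the endpoints to $\mathbb R^n$ by setting
$$a_j=(0,p_j,\tau\|p_j\|^2),\qquad x_j=(\beta,q_j,-\tau Bj).$$
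Consider the affine function
$$h_j(s,\xi,t)=t/\tau-2\langle p_j,\xi\rangle+\|p_j\|^2+c_js,$$
where $c_j$ is chosen so that $h_j(x_j)=0$. Then $h_j(a_k)=\|p_k-p_j\|^2$, which vanishes for $k=j$ and is positive otherwise. For $k<j$,
$$h_j(x_k)=B(j-k)-2\langle p_j,q_k-q_j\rangle>0.$$

Thus Lemma 3 applies. Take the perturbation, $\tau$ and $\eta$ small enough that $\mathcal M(1)$ and $\mathcal M(2)$ are within Hausdorff distance $\min\{\rho,1/2\}$ of $\mathcal L(T)\times\{0\}$ and $\mathcal L(T')\times\{0\}$, respectively. Then $\operatorname{rad}\mathcal M(2)\le1$, and the claim follows from (1). ∎

### D. The Growth Factor

**Theorem 3.** The following statements hold for $0<\delta\le1/2$.

(a) $Q_2(\delta)\lesssim1$.

(b) For $n\ge3$,
$$\log^{n-2}(1/\delta)\lesssim Q_n(\delta)\lesssim\frac{\log^{3n+3}(1/\delta)}{V_{n-1}(\delta)}.$$

(c) For $n\ge3$, the bound $Q_n(\delta)\lesssim_\epsilon\delta^{-\epsilon}$ holds for every $\epsilon>0$ if and only if $\mathrm{TD}_{n-1}$ is true.

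*Proof.* The lower bound in (b) is proved by the example in Section VII. We prove the other assertions here.

*Upper bounds in (b) and (c).* We claim that, for every integer $m\ge1$,
$$Q_n(\delta)\lesssim m\,\delta^{-n/m}\log^2(1/\delta)\,D_{n-1}(32m,\delta/12).\tag{10}$$
By Theorem 2 and rescaling, it suffices to compare $\mathcal M(1)$ with $\mathcal M(2)$ at scale $\delta_0=\delta/12$, assuming $\operatorname{rad}\mathcal M(1)\le1/4$.

Let $\mathcal U=\mathcal M(2)^{\delta_0}$, and let $X$ be a maximal $\delta_0$-separated subset of $\mathcal M(1)\setminus\mathcal A$. Then $\#X\lesssim\delta_0^{-n}$ and $\mathcal M(1)^{\delta_0}\subseteq\mathcal U\cup X^{2\delta_0}$.

For each $x\in X$, choose a $1$-pair $(a,x)$. The function $\bar r(\theta)=\max\{r(\theta),\delta_0\}$ is nonincreasing, with values in $[\delta_0,1/4]$. Divide $[\frac1{16},\frac18]$ into $m$ equal intervals. One of them, say $[\alpha,\beta]$, satisfies $\bar r(\beta)\ge\delta_0^{1/m}\bar r(\alpha)$. Set
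$$J_x=[z_\alpha,x],\qquad I_x=[z_{(\alpha+\beta)/2},z_\beta].$$
These segments meet the length conditions of Lemma 5 with $L=32m$. Let $\rho_x\le1$ be the power of $2$ in $[3\bar r(\alpha),6\bar r(\alpha))$.

By (9), $J_x\subseteq\mathcal K_\alpha$. Take a half-space supporting $\mathcal K_\alpha$ at a boundary point nearest to $z_{1/2}$. The distance to its boundary is affine and nonnegative on $J_x$, and is at most $r(\alpha)$ at $z_{1/2}$. Throughout $J_x$, it is therefore at most
$$\frac{1-\alpha}{1/2-\alpha}\,r(\alpha)\le\rho_x.$$
Fix $\rho$, and order the points with $\rho_x=\rho$ by increasing value of $f(z_\alpha)$. Since sublevel sets are nested, their segments $J_x$ are $\rho$-stacked.

Every $z_\theta\in I_x$ is the center of a half-ball of radius $\bar r(\theta)/24\ge\delta_0^{1/m}\rho/144$ contained in $\mathcal U$. This follows from Lemma 6, or from $z_\theta\in\mathcal M(2)$ when $r(\theta)<\delta_0$. Lemma 5 and (2) now give
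$$\Big|\bigcup_{\rho_x=\rho}J_x^\rho\Big|\lesssim m\log(1/\delta_0)\,D_{n-1}(32m,\delta_0)\,\delta_0^{-n/m}|\mathcal U|.$$
There are $O(\log(1/\delta_0))$ values of $\rho$, and the sets on the left cover $X^{2\delta_0}$. This proves (10).

The upper bound in (b) follows from (10) with $m=\lceil\log(1/\delta)\rceil$, Lemma 4(b), and $V_{n-1}(\delta/12)\gtrsim V_{n-1}(\delta)$. If $\mathrm{TD}_{n-1}$ holds, fix $m>2n/\epsilon$ instead and use Lemma 4(a) with exponent $\epsilon/4$. This gives $Q_n(\delta)\lesssim_\epsilon\delta^{-\epsilon}$.

*Converse in (c).* Given unit segments $I_j\subset\mathbb R^{n-1}$, put $J_j=2I_j$ and apply the grouping with $L=2$. In each group, start from the interval $[0,c]$. Double it to the right until it contains $[0,2]$, and then once to the left. This takes $O(1)$ steps, and the result contains $[-2,2]$.

Lemma 7 applies at each step with a fixed $R\ge1$ depending only on $n$. By (1), (7) and the bounded overlap of the groups,
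$$\Big|\bigcup(2I_j)^\rho\Big|\lesssim Q_n\big(\rho/(2R)\big)^{O(1)}\Big|\bigcup I_j^\rho\Big|.$$
Hence the assumed bound on $Q_n$ implies $\mathrm{TD}_{n-1}$.

*Part (a).* Let $n=2$, and again compare $\mathcal M(1)$ with $\mathcal M(2)$. Every $x\in\partial\mathcal M(1)\setminus\mathcal A$ is the endpoint of a $1$-critical segment $J_x=[a,x]$. Indeed, $g\mapsto\min_{\mathcal A}\phi_{x,g}$ is continuous on the convex set $\partial f(x)$. It is nonpositive somewhere, since $x\in\mathcal M(1)$. It is nonnegative at any limit of subgradients taken at points approaching $x$ from outside $\mathcal M(1)$. It therefore has a zero.

Let $X$ be a maximal $\delta$-separated subset of $\partial\mathcal M(1)\setminus\mathcal A$. Then
$$\mathcal M(1)^\delta\subseteq\mathcal M(1)\cup\mathcal A^\delta\cup X^{2\delta}.$$
By Theorem 1, the first two sets have total area at most $5|\mathcal M(2)^\delta|$.

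For $x\in X$, put $I_x=[z_{1/4},z_{1/2}]\subseteq\mathcal M(2)$. Go through these segments in order of decreasing length, and select one whenever its $\delta$-neighborhood misses those already selected. For each $x$, there is then a selected $x'$ with $\operatorname{len}J_{x'}\ge\operatorname{len}J_x$, and there are $p\in I_x$ and $p'\in I_{x'}$ with $\|p-p'\|\le2\delta$.

The angle $\gamma$ between the two segments satisfies $\sin\gamma\le8\delta/\operatorname{len}J_x$. Otherwise their lines would meet at distance less than $\operatorname{len}(J_x)/4$ from both $p$ and $p'$, contradicting Lemma 2. So $x$ is within $10\delta$ of the line through $J_{x'}$, and within $\operatorname{len}J_{x'}+2\delta$ of $J_{x'}$.

Consequently, $X^{2\delta}$ is covered by one rectangle for each selected $x'$, of area
$$\lesssim\delta(\operatorname{len}J_{x'}+\delta)\lesssim|I_{x'}^\delta|.$$
The selected neighborhoods are disjoint subsets of $\mathcal M(2)^\delta$. Summing their areas proves (a). ∎

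Combining the theorem with [9] and [10] gives the following picture.

| Dimension | Worst-case growth of the covering number when $\sigma$ is halved |
|---|---|
| $n=2$ | bounded |
| $n=3$ | between $\log(1/\delta)$ and $\log^{13}(1/\delta)$, up to constants |
| $n=4$ | at least of order $\log^2(1/\delta)$, and $\delta^{-o(1)}$ |
| $n\ge5$ | unbounded, and $\delta^{-o(1)}$ exactly when $\mathrm{TD}_{n-1}$ holds |

**Remark 2.** By (b), the Kakeya volume bound $V_4(\rho)\gtrsim_\epsilon\rho^\epsilon$ would give $Q_5(\delta)=\delta^{-o(1)}$. A proof of the Hausdorff-dimension Kakeya conjecture in $\mathbb R^4$ has been announced in [14]. We do not use it here.

## VII. Example

We now prove the lower bound in Theorem 3(b). The lines below come from a product of planar constructions of Keich's type [12]. Tube families with the resulting logarithmic gain in every dimension are due to Fernández-Delgado and de la Salle [13]. We give a direct version suited to Lemma 7.

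For an integer $k\ge1$ and $b\in\{0,1\}^{2k}$, define
$$\xi_b(s)=\sum_{i=1}^{2k}b_i2^{-i}\big(s-\min\{i/k,1\}\big).$$
In $\mathbb R^{n-1}$, take all lines whose $n-2$ coordinates other than $s$ are functions of this form. Their union satisfies $\operatorname{rad}\mathcal L([0,2])\le R$, where $R$ depends only on $n$. For small $\delta$, put $\rho=2R\delta$ and choose $k$ with $4^{-k}\le\rho<4^{1-k}$.

Suppose first that $s\in[(j-1)/k,j/k]$ with $1\le j\le k$. The first $j$ terms of $\xi_b(s)$ produce at most $2^j$ values. The remaining terms have total absolute value at most
$$\sum_{i>j}2^{-i}\,\frac{i-j+1}k\le\frac{3\cdot2^{-j}}k.$$
So the $2\rho$-neighborhood of $\{\xi_b(s)\}_b$ has length $\lesssim1/k+2^k\rho\lesssim1/k$. All slopes lie in $[0,1]$, and hence
$$|\mathcal L([0,1])^\rho|\lesssim k^{-(n-2)}.$$

For $s\in[3/2,2]$, each coefficient $2^{-i}(s-\min\{i/k,1\})$ is at least twice the next, and the last is at least $4^{-k}/2$. The $4^k$ values $\xi_b(s)$ are therefore $4^{-k}/2$-separated. It follows that $|\mathcal L([0,2])^\rho|\gtrsim1$.

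Lemma 7 now yields
$$Q_n(\delta)\gtrsim k^{n-2}\asymp\log^{n-2}(1/\delta).$$
For $\delta$ bounded away from zero, the same bound follows from $Q_n\ge1$. This completes the proof of Theorem 3.

## VIII. Conclusions

We studied the cost of underestimating the strong convexity parameter of an unknown summand. For the volume and the radius of the set of possible minimizers, we found the sharp factors $\lambda^n$ and $2\lambda-1$. For covering numbers, a constant factor holds in the plane and fails for $n\ge3$, where a subpolynomial factor is equivalent to tube doubling in one dimension fewer.

The lower bounds for the radius and the covering number use finite uncertainty sets and nonsmooth known functions. It remains to determine how these factors improve when $\mathcal A$ is a ball, and what happens when the unknown function also has a prescribed smoothness constant.
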